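# The Linear Ordering Problem with Random Cumulative Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Ordering Problem with Cumulative Costs, each item of a permutation pays its own weight plus a linear combination of the amounts paid by the items after it. Algorithms for the problem are routinely tested on random data, but the typical size of the optimum does not appear to have been studied.

We study it for $n$ items with unit weights and independent, identically distributed arc costs. If the costs are uniform on $[0,1]$, or exponential with mean 1, then with high probability the logarithm of the optimum equals

$$\frac{n}{2\log n}\big(\log\log n-\log\log\log n+\log 2-1+o(1)\big)^2,$$

and a greedy algorithm attains the same expansion.

For every fixed cost distribution with positive finite mean and with 0 in its support, we determine the logarithm of the greedy cost to first order. We prove that it is at most $2+o(1)$ times the logarithm of the optimum. If moreover $-\log\Pr(c_{uv}\le e^{-s})$ is regularly varying with index $\beta$, the ratio of the two logarithms tends to $\max\{1,2/(\beta+1)\}$. Thus there is a transition at $\beta=1$, which is exactly where uniform and exponential costs lie.

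**Key words:** Linear ordering, cumulative costs, probabilistic analysis, greedy algorithms, random graphs.

## 1 Introduction

A classical way to understand a permutation problem is to draw its data at random, and to ask how large the optimum is and which algorithms come close to it. Much is known when the cost is additive. The random asymmetric Travelling Salesman Problem, the closed version of the min-cost *Hamiltonian Path* problem (HP), is solved asymptotically by patching an assignment [12]. For the *Linear Ordering Problem* (LOP) on a random tournament, optimization gains only $O(n^{3/2})$ arcs over an arbitrary order [7]. Here we ask these questions for the following non-additive problem, due to Bertacco, Brunetta and Fischetti [2].

**Definition 1.1 (LOP-CC).** *Let $G=(V,A)$ be a complete digraph on $V=\{1,\dots,n\}$, with node weights $p_v\ge0$ and arc costs $c_{uv}\ge0$. A permutation $P=\langle k_1,\dots,k_n\rangle$ determines the values*

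$$\alpha_{k_i}=p_{k_i}+\sum_{j>i}c_{k_ik_j}\alpha_{k_j}.$$

*LOP-CC asks for the minimum $\pi^*$ of $\pi(P)=\sum_v\alpha_v$. The bounded version, BLOP-CC, also requires $\alpha_v\le U$ for all $v$.*

**Definition 1.2 (random instance).** *All weights equal 1, and the costs $c_{uv}$ are independent copies of a random variable $\xi\ge0$. In the* symmetric *model, the costs are independent for $u<v$, and $c_{vu}=c_{uv}$.*

All results except Theorem 6.2 hold in both models. Put $h=\log n$ and $\ell=\log\log n$ (natural logarithms), and define

$$\varphi(t)=-\log \mathrm E\,e^{-t\xi},\qquad \Phi(t)=\int_0^\infty\varphi(te^{-x})\,dx,\qquad \lambda=\sup_{t>0}\frac{\Phi(t)}{t+h}.\tag{1}$$

The law of $\xi$ may depend on $n$. Our standing assumption is

$$0<\mathrm E\,\xi\le n,\qquad \lambda\to0,\qquad \lambda\ge n^{-o(1)}.\tag{A}$$

It holds for every fixed law with positive finite mean and with 0 in its support, because then $\Phi(t)=o(t)$ and $\lambda\ge\Phi(1)/(1+h)$.

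Under (A), we prove that the following statements hold with high probability.

- The greedy algorithm has cost $\exp((1+o(1))n\lambda)$.
- The optimum is at least $\exp((\frac12-o(1))n\lambda)$.
- If $\varphi(e^s)$ is convex in $s$, the optimum is $\exp((1+o(1))n\lambda)$.

Section 2 discusses the model and earlier work. The lower bounds are proved in Section 3, and the greedy algorithm is analysed in Section 4. Section 5 finds the exponent of the optimum for fixed laws satisfying a regular-variation condition at 0, and shows that every constant between $\frac12$ and $1$ occurs. Specific distributions are treated in Section 6, and Section 7 concludes.

It is convenient to read permutations backwards. We write $v_i=k_{n+1-i}$ and $a_i=\alpha_{v_i}$, so that

$$a_i=1+\sum_{j<i}c_{v_iv_j}a_j.\tag{2}$$

"With high probability" (whp) means with probability tending to 1, and $n$ is always assumed large. Errors are measured by

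$$\delta=\lambda+\frac{\log(h/\lambda)}{h},\qquad \eta=\delta^{1/4}.$$

By (A), both tend to 0. Moreover $h/\lambda\le e^{\delta h}$, $\ell\le\delta h$ and $h=o(\delta n\lambda)$.

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)\le t\,\mathrm E\,\xi$. Since $\Phi'(t)=\varphi(t)/t$ is nonincreasing, $\Phi$ is concave too, and

$$\varphi(t)\le\Phi(t)\le\lambda(t+h)\qquad\text{for all }t>0.\tag{3}$$

## 2 Motivation

LOP-CC models the choice of a detection order in a receiver that uses Successive Interference Cancellation [1, 2]. The value $\alpha_v$ is the power of user $v$, and $c_{uv}$ measures the interference of $v$ on $u$. An order chosen without looking at costs of mean $\mu$ has expected total power $((1+\mu)^n-1)/\mu$. It is natural to ask how much of this exponential growth a good order can remove.

Independent costs are an idealization of the application. Unit weights are a milder restriction: weights between $n^{-C}$ and $n^{C}$ change $\log\pi(P)$ by at most $Ch$ for every $P$.

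The authors of [2] prove NP-hardness and give two exact methods. Their initial aim was to evaluate the randomized greedy heuristic of Benvenuto, Carnevale and Tomasin (see [1]). Later work includes branch-and-bound [15], tabu search [5] and other metaheuristics [6, 16], with random test instances of up to 150 nodes. In these papers solution quality is assessed by experiment. We know of no asymptotic estimate, on random instances, for the optimum or for any heuristic.

The closest probabilistic precedent is the colouring of dense random graphs. There, greedy colouring uses asymptotically twice the optimal number of colours, by results of Grimmett and McDiarmid [8] and Bollobás [4]. Our block construction uses Bollobás's method of repeatedly extracting cliques. Orientations induced by optimal colourings of random graphs were used by Iriarte Giraldo [10] for another objective, the number of linear extensions. We also use Pólya's decomposition of a convex function into triangles [13] and Cramér's exponential change of measure.

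## 3 A lower bound on the optimal cost

The idea is to view the numbers $x_i=\log a_i$ as $n$ points in the interval $[0,\log\pi(P)]$. Two points can be close only if the arc joining their nodes is cheap. We express this through a pairwise repulsive *energy*, defined for a parameter $\theta>0$ by

$$\mathcal E(P)=\sum_{j<i}\varphi(\theta a_j/a_i).$$

A large energy is so unlikely that none of the $n!$ permutations has one. On the other hand, $n$ points in a short interval must have a large energy. The next two lemmas make these statements precise.

**Lemma 3.1.** *For a fixed permutation $P$, any $\theta>0$ and any $0<\rho<1$,*

$$\mathrm E\exp\big(\rho(\mathcal E(P)-n\theta)\big)\le(1-\rho)^{-n}.\tag{4}$$

*Consequently, for any deterministic $\theta=\theta(n)$, whp all permutations satisfy $\mathcal E(P)\le n(\theta+h+2\ell)$.*

*Proof.* Condition on the costs among $v_1,\dots,v_{i-1}$, and put $g(y)=\sum_{j<i}\varphi(\theta a_j/y)$ for $y>0$. This function is continuous and nonincreasing, and tends to 0 at infinity. The costs appearing in (2) are independent of the conditioning, so

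$$\Pr(a_i\le y)\le e^{\theta}\,\mathrm E\,e^{-\theta a_i/y}\le e^{\theta-g(y)}.$$

Let $z\ge0$. If the set $\{y:g(y)\ge\theta+z\}$ is nonempty, apply this bound to its largest element. In either case $\Pr(g(a_i)\ge\theta+z)\le e^{-z}$. The conditional expectation of $e^{\rho(g(a_i)-\theta)}$ is therefore at most $1/(1-\rho)$. Iterating over $i$ gives (4).

Now take $\rho=1-1/h$. By Markov's inequality,

$$\Pr\big(\mathcal E(P)>n(\theta+h+2\ell)\big)\le h^ne^{-n(1-1/h)(h+2\ell)}\le e^{-nh-n}.$$

There are at most $e^{nh}$ permutations, so a union bound finishes the proof. □

**Lemma 3.2.** *Let $K:[0,\infty)\to[0,\infty)$ be continuous, nonincreasing and zero on $[D,\infty)$, with $K(x)\le\varphi(\theta e^{-x})$. Put $I=\int_0^\infty K$. Let $\kappa=1$ if $K$ is convex, and $\kappa=\frac12$ otherwise. Then every permutation satisfies*

$$\log\pi(P)+D\ \ge\ \frac{\kappa\,n^2I}{\mathcal E(P)+n\varphi(\theta)}.\tag{5}$$

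*Proof.* Put $R=\log\pi(P)$, so that $x_i\in[0,R]$ for all $i$. For $0<r\le D$, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}\big(r-|x_i-x_j|\big)_+=\int_0^{R+D}\Big(\sum_i\mathbf 1_{[x_i,x_i+r]}(s)\Big)^2ds\ \ge\ \frac{n^2r^2}{R+D}.\tag{6}$$

If $K$ is convex, then $K(x)=\int(r-x)_+\,d\nu(r)$ for the nonnegative measure $\nu=K''$ on $(0,D]$, and $\int r^2d\nu=2I$.

In general, take $\nu=-dK$. Then

$$K(x)=\int\mathbf 1_{\{x<r\}}\,d\nu(r)\ge\int \frac{(r-x)_+}{r}\,d\nu(r),\qquad \int r\,d\nu=I.$$

In both cases, integrating (6) yields

$$\sum_{i,j}K(|x_i-x_j|)\ge\frac{2\kappa n^2I}{R+D}.$$

For $j<i$ we have $K(|x_i-x_j|)\le\varphi(\theta a_j/a_i)$, by the monotonicity of $\varphi$. The left side is thus at most $2\mathcal E(P)+n\varphi(\theta)$, and (5) follows. □

**Theorem 3.1.** *Under (A), whp $\log\pi^*\ge(\frac12-O(\delta))\,n\lambda$. If in addition $\varphi(e^s)$ is convex in $s$, then whp $\log\pi^*\ge(1-O(\delta))\,n\lambda$.*

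*Proof.* Choose $\theta$ with $\Phi(\theta)\ge(1-\delta)\lambda(\theta+h)$. Set $D=3h$ and

$$K(x)=\big(\varphi(\theta e^{-x})-\varphi(\theta e^{-D})\big)_+.$$

This function is convex whenever $\varphi(e^s)$ is. Since $\varphi(t)\le nt$,

$$I\ \ge\ \Phi(\theta)-(D+1)n\theta e^{-D}\ \ge\ \Phi(\theta)-\theta/n\ \ge\ (1-2\delta)\lambda(\theta+h).\tag{7}$$

By Lemma 3.1 and (3), whp the denominator of (5) is at most $(1+3\delta)n(\theta+h)$ for all $P$. Both claims follow, as $D=o(\delta n\lambda)$. □

## 4 The greedy algorithm

The algorithm of Figure 1 fills the permutation from its last position, always taking the node whose value would be smallest. It uses $O(n^2)$ arithmetic operations. We denote its cost by $\pi_G$.

```
Greedy:
  1.  S ← V;  value[u] ← 1 for all u
  2.  for i = 1, ..., n do
  3.      v_i ← a node of S of minimum value (ties by label)
  4.      a_i ← value[v_i];  remove v_i from S
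  5.      for each u in S do value[u] ← value[u] + c[u,v_i] * a_i
  6.  output <v_n, ..., v_1>
```

Figure 1: The greedy algorithm

More generally, a *sequential rule* chooses $v_1,v_2,\dots$ irrevocably. Its choice of $v_i$ may depend on private randomness and on the costs of all arcs incident with $v_1,\dots,v_{i-1}$. This includes drawing $v_i$ from a list of the cheapest candidates. It excludes look-ahead and local search.

For such a rule, put $X_{uj}=c_{uv_j}$ if $u\notin\{v_1,\dots,v_j\}$. Otherwise let $X_{uj}$ be a new independent copy of $\xi$. Let $\mathcal F_j$ be generated by the private randomness, the costs of arcs incident with $v_1,\dots,v_j$, and the first $j$ columns of $X$. Then $v_j$ and $a_j$ are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_{j-1}$, column $j$ consists of independent copies of $\xi$, since none of its entries has been examined. By iteration, the same is true of columns $j,\dots,n$ jointly.

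We will show that the greedy values stay below a geometric sequence of ratio $e^{\lambda'}$. Only the last $W$ choices then matter at any step, where

$$\lambda'=\frac{\lambda}{1-\eta},\qquad W=\Big\lceil\frac{6h}{\lambda}\Big\rceil.$$

Successive steps are strongly dependent. To avoid this difficulty, we show that more than $W$ of the nodes available $W$ steps earlier are suitable, so that one of them is still available. The following lemma bounds the probability that a node is suitable.

**Lemma 4.1.** *Assume (A), and let $S=\sum_{d=1}^We^{-\lambda'd}\xi_d$, where the $\xi_d$ are independent copies of $\xi$. Then*

$$\Pr(S\le1-\eta/2)\ \ge\ q:=\frac\eta8\,n^{-1+3\eta/4}.$$

*Proof.* Put $b=1-3\eta/4$. If $\mathrm E\,S\le b$, Markov's inequality shows that the probability is at least $\eta/4$. So assume $\mathrm E\,S>b$. Comparing a sum with an integral, we get

$$\Lambda(t):=-\log\mathrm E\,e^{-tS}=\sum_{d=1}^W\varphi(te^{-\lambda'd})\le\frac{\Phi(t)}{\lambda'}\le(1-\eta)(t+h).\tag{8}$$

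The derivative $\Lambda'$ is continuous and $\Lambda'(0)>b>1-\eta$. By (8), there is therefore a $t>0$ with $\Lambda'(t)=b$.

Let $Q$ be the probability measure with density $e^{\Lambda(t)-tS}$. Then $\mathrm E_QS=b$, so Markov's inequality gives $Q(S\le1-\eta/2)\ge\eta/4$.

Under $Q$ the variables $Y_d=te^{-\lambda'd}\xi_d$ remain independent. The law of each has density at most $e^{\varphi(t)-Y_d}$ with respect to its original law. Put $z=2+\varphi(t)+\log W$. As $y^2e^{-y}$ decreases for $y\ge2$,

$$\mathrm E_QY_d^2\le z\,\mathrm E_QY_d+z^2e^{\varphi(t)-z}\le z\,\mathrm E_QY_d+z^2/W.$$

By (3) and $W\le7e^{\delta h}$, we have $z\le3\delta(t+h)$. Hence

$$\mathrm{Var}_Q(tS)\le zt+z^2\le4\delta(t+h)^2.$$

Chebyshev's inequality now gives

$$Q\big(tS<bt-\tfrac\eta4(t+h)\big)\le64\delta/\eta^2\le\eta/8.$$

Thus the event $B=\{(1-\eta)t-\eta h/4\le tS\le(1-\eta/2)t\}$ has $Q(B)\ge\eta/8$. Using (8) once more,

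$$\Pr(B)=\mathrm E_Q\big[e^{tS-\Lambda(t)}\mathbf 1_B\big]\ge\frac\eta8\,e^{-(1-3\eta/4)h}=q.\qquad\square$$

**Theorem 4.1.** *Under (A), whp $\log\pi_G\le(1+O(\eta))\,n\lambda$.*

*Proof.* Since $\mathrm E\,\xi\le n$, whp all costs are at most $n^4$. Let $m=\lceil n^{1-\eta/2}\rceil$. Then

$$mq\ge\frac\eta8e^{\eta h/4}\ge3W,$$

because $\eta\ge e^{-\delta h}$, $W\le7e^{\delta h}$, $\eta/\delta\to\infty$ and $\delta h\to\infty$.

Fix $i\le n-m$ and put $i_0=\max\{1,i-W\}$. Call a node $u$ *suitable* for step $i$ if

$$\sum_{j=i_0}^{i-1}X_{uj}e^{-\lambda'(i-j)}\le1-\eta/2.$$

Condition on $\mathcal F_{i_0-1}$. At least $m$ nodes lie outside $\{v_1,\dots,v_{i_0-1}\}$. They are suitable independently, each with probability at least $q$ by Lemma 4.1. By Chernoff's bound, at least $mq/2>W$ of them are suitable, except with probability at most $e^{-mq/8}\le n^{-2}$. Steps $i_0,\dots,i-1$ remove at most $W$ nodes. So whp, at every step $i\le n-m$, a suitable node is still available.

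On these events we prove by induction that $a_i\le A_i:=ne^{\lambda'i}$ for $i\le n-m$. If $u$ is available and suitable, the greedy choice gives

$$a_i\le1+\sum_{j<i}c_{uv_j}A_j\le A_i\Big(\frac1n+1-\frac\eta2+n^5e^{-\lambda'W}\Big)\le A_i,$$

where we used $e^{-\lambda'W}\le n^{-6}$.

The first $n-m$ values therefore sum to at most $n^2e^{\lambda'n}$. Each later step multiplies the running sum by at most $2+n^4\le n^5$. Hence

$$\log\pi_G\le n\lambda'+2h+5mh.$$

Finally, $mh/(n\lambda)=O(e^{\delta h-\eta h/2})=O(1/h)=O(\eta)$. □

The next theorem shows that this estimate is sharp, without any convexity assumption.

**Theorem 4.2.** *Under (A), the permutation $P$ produced by any given sequential rule satisfies whp $\log\pi(P)\ge(1-O(\delta))\,n\lambda$.*

*Proof.* Take $\theta$, $D$ and $I$ as in the proof of Theorem 3.1. For a node $u$ and a number $y\ge1$, the sequence

$$M_i(u,y)=\exp\sum_{j\le i}\Big(\varphi(\theta a_j/y)-\theta X_{uj}a_j/y\Big),\qquad 0\le i\le n,$$

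is a nonnegative martingale of mean 1 with respect to $(\mathcal F_i)$. Let $Z(y)=\max_{u,i}\log M_i(u,y)$. The maximal inequality and a union bound over $u$ give $\Pr(Z(y)\ge h+z)\le e^{-z}$. Hence $\mathrm E\,(Z(y)-h)_+\le1$, and

$$J:=\int_0^{n\lambda+D}(Z(e^s)-h)_+\,ds$$

has mean at most $2n\lambda$. Since $\delta h\to\infty$, whp $J\le\delta h\,n\lambda$.

Given $y\ge1$, let $i$ be the last index with $a_i\le y$. It exists because $a_1=1$. For $u=v_i$, equation (2) gives $\sum_{j<i}X_{uj}a_j\le y$. From $\log M_{i-1}(u,y)\le Z(y)$ we deduce

$$\sum_{j:\,a_j\le y}\varphi(\theta a_j/y)\le\varphi(\theta)+\theta+Z(y).\tag{9}$$

We may assume $R:=\log\pi(P)\le n\lambda$. Put $y=e^s$ and integrate (9) over $0\le s\le R+D$. Each $j$ contributes at least $\int_0^D\varphi(\theta e^{-x})\,dx\ge I$ to the left side, so

$$nI\le(R+D)\big(\varphi(\theta)+\theta+h\big)+J.$$

By (3) and (7), whp $(1-3\delta)n\lambda\le(1+\delta)(R+D)$, as required. □

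**Corollary 4.2.1.** *Under (A), whp*

$$\log\pi_G=(1+O(\eta))\,n\lambda\qquad\text{and}\qquad\pi_G\le(\pi^*)^{2+o(1)}.$$

*If $\varphi(e^s)$ is convex, then whp also $\log\pi^*=(1+O(\eta))\,n\lambda$. This condition holds whenever $\log\xi$ has a log-concave density. Examples are the uniform law on $[0,1]$ and the exponential, gamma, Weibull and lognormal laws.*

*Proof.* The estimates combine Theorems 3.1, 4.1 and 4.2. If $\log\xi$ has a log-concave density $w$, then

$$e^{-\varphi(e^s)}=\int\exp(-e^{s+x})\,w(x)\,dx.$$

The integrand is log-concave in $(s,x)$, and marginals of log-concave functions are log-concave [14]. □

## 5 A transition in the cost distribution

The greedy bound comes from letting the values grow a little at every step. An alternative is to keep them almost constant on a block of nodes joined by very cheap arcs, and to accept a jump between blocks. We now show that one of these two constructions has the optimal exponent, provided that

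$$\psi(s)=-\log\Pr(\xi\le e^{-s})$$

is *regularly varying*. This means that, for some index $\beta\ge0$, we have $\psi(ys)/\psi(s)\to y^\beta$ as $s\to\infty$ for every $y>0$.

An atom at 0 gives $\beta=0$. Uniform and exponential laws have $\beta=1$, and lognormal laws have $\beta=2$. Every $\beta>0$ arises, by taking $\psi(s)=s^\beta$ for $s\ge0$.

**Theorem 5.1.** *Let $\xi$ have a fixed law with positive finite mean. Suppose that $\psi$ is finite and regularly varying with index $\beta\ge0$. Then whp*

$$\log\pi_G=\frac{1+o(1)}{\beta+1}\cdot\frac{n\,\ell\,\psi(\ell)}{h},\qquad\log\pi^*=\frac{1+o(1)}{\max\{2,\beta+1\}}\cdot\frac{n\,\ell\,\psi(\ell)}{h}.$$

*Proof.* Assumption (A) holds because 0 is in the support of $\xi$. Throughout, $\varepsilon>0$ is an arbitrarily small constant.

*The greedy cost.* We have

$$e^{-\psi((1+\varepsilon)s)}\exp(-e^{-\varepsilon s})\ \le\ \mathrm E\exp(-e^s\xi)\ \le\ e^{-\psi((1-\varepsilon)s)}+\exp(-e^{\varepsilon s}).$$

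The function $\psi$ is eventually bounded away from 0 and grows at most polynomially. Hence $\varphi(e^s)\sim\psi(s)$. Karamata's theorem on integrals of regularly varying functions [3] gives

$$\Phi(e^s)=\int_{-\infty}^s\varphi(e^x)\,dx\sim\frac{s\,\psi(s)}{\beta+1}.$$

In particular $\Phi(\varepsilon h)\sim\Phi(h)$. Since $\Phi(t)$ is nondecreasing and $\Phi(t)/t$ is nonincreasing,

$$\frac{\Phi(\varepsilon h)}{(1+\varepsilon)h}\le\lambda\le\frac{\Phi(h)}h.$$

So $\lambda\sim\ell\psi(\ell)/((\beta+1)h)$, and Corollary 4.2.1 gives the first formula.

*The lower bound on $\pi^*$.* Put $\gamma=\max\{1,\beta\}$, $\theta=h/\ell$, $D=\ell$ and

$$K(x)=\psi(\ell)\big((1-x/\ell)_+^\gamma-\varepsilon\big)_+.$$

This function is convex. On its support we have $1-x/\ell\ge\varepsilon^{1/\gamma}$. The convergence that defines regular variation is uniform on compact subsets of $(0,\infty)$ [3]. Therefore, uniformly on the support of $K$,

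$$\varphi(\theta e^{-x})=\big((1-x/\ell)^\beta+o(1)\big)\psi(\ell)\ge K(x).$$

Moreover $I\ge(\frac1{\gamma+1}-\varepsilon)\ell\psi(\ell)$ and $\theta+2\ell+\varphi(\theta)=o(h)$. Lemmas 3.1 and 3.2 now give the lower bound.

*The upper bound on $\pi^*$.* For $\beta\ge1$, the greedy permutation suffices. For $\beta<1$, define a graph $H$ on $V$ by joining $u<v$ whenever $c_{uv}\le1/h$. Its edges are independent and have probability $p=e^{-\psi(\ell)}$. Put

$$L=\lfloor(2-\varepsilon)h/\psi(\ell)\rfloor,\qquad m=\lceil n/h^2\rceil.$$

Then $L\to\infty$ and $L=O(h)$. We claim that whp every set of $m$ nodes contains a clique of size $L$.

Let $N$ count these cliques in a fixed set of $m$ nodes. Let $\Delta$ be the expected number of ordered pairs of them that share an edge, equal pairs included. Janson's inequality [11, Theorem 2.14] gives $\Pr(N=0)\le\exp(-(\mathrm E N)^2/(2\Delta))$.

Two random $L$-subsets of the set share exactly $j$ nodes with probability at most $(L^2/m)^j$. Hence

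$$\frac{\Delta}{(\mathrm EN)^2}\le\sum_{j=2}^L\Big(\frac{L^2}{m}\Big)^jp^{-j(j-1)/2}.$$

The logarithm of the summand is convex in $j$, so the largest term is the first or the last. The first is $n^{-2+o(1)}$. The last is at most $\exp(-L(\varepsilon h/2-O(\ell)))\le n^{-2}$. Thus $\Pr(N=0)\le\exp(-n^{2-o(1)})$, and a union bound over at most $2^n$ sets proves the claim.

By extracting cliques one at a time, we partition $V$ into at most $n/L+m$ blocks, each an $L$-clique or a single node. Let $P$ list the blocks consecutively, each in increasing order of label. This permutation depends only on $H$.

Given $H$, the costs used by $P$ are independent. Their means are at most $1/h$ within a block. Between blocks they are at most

$$C=\max\{1,\ \mathrm E\,\xi/\Pr(\xi>1/h)\}=O(1).$$

The cost $\pi(P)$ is a multilinear polynomial in these variables, with nonnegative coefficients. So $\mathrm E[\pi(P)\mid H]$ is at most the cost of $P$ in the deterministic instance with costs $1/h$ within blocks and $C$ between them.

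Consider a block of that instance, and let $T$ be 1 plus $C$ times the sum of the values computed before it. By (2), the values in the block are $T,\ T(1+1/h),\ T(1+1/h)^2,\dots$. The block therefore multiplies $T$ by at most $1+CLe^{L/h}=O(h)$. By Markov's inequality, whp

$$\log\pi(P)\le\Big(\frac nL+m\Big)(\ell+O(1))+h=\frac{1+o(1)}{2-\varepsilon}\cdot\frac{n\,\ell\,\psi(\ell)}h.\qquad\square$$

**Corollary 5.1.1.** *Under the assumptions of Theorem 5.1, in probability,*

$$\frac{\log\pi_G}{\log\pi^*}\ \longrightarrow\ \max\Big\{1,\frac2{\beta+1}\Big\}.$$

*By Theorem 4.2, no sequential rule achieves a smaller limit.*

**Corollary 5.1.2.** *Under the same assumptions, fix $\tau>0$ and let $\log U=\tau\,n\ell\psi(\ell)/h$. Then BLOP-CC is whp feasible if $\tau>1/\max\{2,\beta+1\}$, and whp infeasible if $\tau<1/\max\{2,\beta+1\}$.*

*Proof.* Every permutation satisfies $\pi(P)/n\le\max_v\alpha_v\le\pi(P)$. □

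## 6 Results for specific distributions

For the two most common test distributions, the error term of Corollary 4.2.1 is small enough to give several terms of the exponent.

**Theorem 6.1.** *If $\xi$ is uniform on $[0,1]$, or exponential with mean 1, then whp both $\log\pi^*$ and $\log\pi_G$ equal*

$$\frac{n}{2\log n}\big(\log\log n-\log\log\log n+\log2-1+o(1)\big)^2.$$

*Proof.* Here $\varphi(t)$ is $\log t-\log(1-e^{-t})$ or $\log(1+t)$, respectively. In both cases $\Phi(t)=\frac12\log^2t+O(1)$ as $t\to\infty$.

A maximizer $t$ in (1) satisfies $1+h/t=\Phi(t)/\varphi(t)$. The right side is bounded when $t$ is bounded, so $t\to\infty$. Then $h/t\sim\frac12\log t$, which gives $t\sim2h/\ell$. Hence

$$\sqrt{2h\lambda}=\frac{\log t+o(1)}{\sqrt{1+t/h}}=\ell-\log\ell+\log2-1+o(1).$$

Finally, $\delta=O(\ell^2/h)$, so $\eta=o(1/\ell)$ and Corollary 4.2.1 gives the result. □

The general results also cover weak interference. Let $\xi$ be exponential with mean $\mu=\tau/\log n$, for a fixed $\tau>0$. Then $\lambda=\mu\,\Gamma(\tau)$, where

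$$\Gamma(\tau)=\max_{t>0}\frac1{t+\tau}\int_0^t\frac{\log(1+s)}s\,ds.$$

By Corollary 4.2.1, whp $\log\pi^*=(\Gamma(\tau)+o(1))\,n\mu$. A fixed permutation has expected cost $e^{(1+o(1))n\mu}$, and $\Gamma(\tau)$ decreases from 1 to 0 as $\tau$ goes from 0 to infinity. In this sense, the choice of order starts to affect the exponent at mean interference of order $1/\log n$.

Next, take the symmetric model with costs in $\{0,1\}$ and a fixed $p=\Pr(\xi=1)\in(0,1)$. Then $\pi(P)$ counts the directed paths, single nodes included, in the acyclic orientation of the random graph $G(n,p)$ induced by $P$. By Theorem 5.1 with $\beta=0$, whp the minimum number of directed paths in an acyclic orientation of $G(n,p)$ is

$$\exp\Big(\big(\tfrac12+o(1)\big)\log\tfrac1{1-p}\cdot\frac{n\log\log n}{\log n}\Big).$$

Finally, one might hope to obtain a good order by solving one of the two additive problems on the same costs. For exponential costs, both lose an exponential factor against the greedy algorithm.

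**Theorem 6.2.** *In the non-symmetric model with exponential costs of mean 1, whp the optimal HP permutation and the optimal LOP permutation both have cumulative cost $e^{\Omega(n)}$.*

*Proof.* First consider a fixed permutation, with exponential costs of any fixed mean. By (4) with $\theta=1$ and $\rho=\frac12$, whp $\mathcal E(P)\le4n$. Lemma 3.2 with $K(x)=\varphi(1/e)(1-x)_+$ then gives $\log\pi(P)=\Omega(n)$.

The optimal LOP permutation minimizes $\sum_{i<j}c_{k_ik_j}$, so it depends only on the differences $c_{uv}-c_{vu}$. The minima $\min\{c_{uv},c_{vu}\}$ are independent exponentials of mean $\frac12$, and are independent of these differences. Replacing each cost by the corresponding minimum cannot increase $\pi$. The bound for a fixed permutation therefore applies.

For HP, let $B_P$ be the event that $P$ is the optimal path, which is almost surely unique. Let $C_P$ be the event that $\langle k_1,k_3,k_5,\dots\rangle$, taken alone, has cumulative cost at most $e^{\varepsilon n}$. For a small fixed $\varepsilon>0$, the probability of $C_P$ is $o(1)$ and is the same for all $P$.

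Condition on the costs of the $n-1$ arcs of the path $P$. The event $C_P$ does not depend on them. In the remaining costs, $B_P$ is increasing and $C_P$ is decreasing. Such events are negatively correlated, by Harris's inequality [9]. Hence

$$\sum_P\Pr(B_P\cap C_P)\le\sum_P\Pr(B_P)\Pr(C_P)=o(1).$$

Deleting nodes cannot increase the cumulative cost, so whp the optimal path has $\pi(P)>e^{\varepsilon n}$. □

## 7 Conclusions

We have analysed LOP-CC with unit weights and independent, identically distributed costs. Under assumption (A), formula (1) gives the exponent of the greedy cost, and no sequential rule improves it to first order. The exponent of the optimum lies asymptotically between one half of this value and the value itself. We have determined it when $\varphi(e^s)$ is convex, and for fixed laws with $\psi$ regularly varying. In the latter family, the greedy exponent is asymptotically optimal exactly when $\beta\ge1$.

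These results concern the logarithm of the cost, and do not say that $\pi_G/\pi^*$ is bounded. The error terms also decay slowly, so the formulas should not be read as predictions for benchmark instances of 150 nodes.

Three questions remain open: the order of $\log(\pi_G/\pi^*)$ for uniform costs; whether a polynomial-time algorithm can improve the greedy exponent when $\beta<1$; and how the results change for the correlated costs of actual receivers.
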